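# Unknown Lags Can Cost Almost One Bit per Symbol, Even with Known Positive Transition Probabilities

Claude

*Autonomous unpublished manuscript*

*Abstract*—A binary finitely generated source draws each symbol with a probability read from a table, which is indexed by the symbols at $n$ fixed lags. For every $\varepsilon>0$ a single table is constructed, with all entries strictly between 0 and 1, that has the following property. For every large $t$, varying the lags alone gives a family of stationary sources whose strings of length $t$ have entropy at most $\varepsilon t$, while every code has mean length at least $(1-\varepsilon)t$ on some member. The number of lags depends only on $\varepsilon$. Some lags are exponentially long in $t$, and this is unavoidable. In contrast, if a positive table satisfies Dobrushin's weak dependence condition and depends on all its arguments, the minimax redundancy over unrestricted lags is $n\log t+O(\log\log t)$.

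## I. INTRODUCTION

The classical universal codes deal with independent sources and Markov sources of known order. There, not knowing the source costs about $\frac12\log t$ bits per parameter on a string of length $t$ [2]. For a scanned image this count is useless, because the Markov order is at least the width of the image. Rissanen [1] therefore introduced the finitely generated sources, in which a symbol depends on only $n$ earlier symbols, however distant. He proved that his algorithm Context approaches the entropy of each such source. The theorem concerns one source at a time, and the algorithm needs a "sorting function," supplied by the designer, that ranks the past positions. The natural improvement would be a code that needs no such advice and has a small redundancy, bounded in terms of $n$ and $t$ alone.

The strongest published results in this direction that we know depend on the size of the lags. For a given ranking, the optimal logarithmic redundancy is attained in [3] and [4]. The weighting methods of [5] and [6] choose among a bounded range of past positions. Ost and Takahashi [7] select the lags of a weakly dependent mixture transition model when they may be proportional to $t$. If the lags are at most $M$, naming them takes $n\log M$ bits. One might expect that $M$ can be replaced by about $t$, since a lag longer than the string links no two of its symbols. The published lower bounds of more than logarithmic order known to us, such as [8]–[10], use unboundedly many parameters and do not contradict this expectation.

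We show that the expectation is right under weak dependence and wrong in general. It fails even when the encoder and decoder know all the generating probabilities, and these are bounded away from 0 and 1 and do not change with $t$. Not knowing the lags can then make the difference between compressing a string almost to nothing and hardly compressing it at all.

In Section II we interpret a Gibbs field on a cycle as a finitely generated source. In Section III we build a field that carries a long shift register sequence despite a fixed amount of noise. In Section IV we scramble this field reversibly, with the lags as the key. The theorems are stated in Section V and discussed in Section VI. The longer proofs are in the Appendix.

## II. A REINTERPRETATION OF THE GIBBS SAMPLER

Logarithms are to the base 2, $h$ is the binary entropy function, and $X_1^t=(X_1,\dots,X_t)$. A *table* is a function $\theta:\{0,1\}^n\to(0,1)$. The *lags* $i_1,\dots,i_n$ are distinct positive integers, listed in any order. They generate the stationary binary source with

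$$\Pr\{X_j=1\mid X_{j-1},X_{j-2},\dots\}=\theta(X_{j-i_1},\dots,X_{j-i_n}).\tag{1}$$

All transition probabilities are positive, so this source is unique and ergodic.

We identify a code with a distribution $Q$ on $\{0,1\}^t$, the ideal code length being $-\log Q$. The minimax redundancy of a class of sources $P$ is

$$R_t=\inf_Q\,\sup_P\,\bigl\{E_P[-\log Q(X_1^t)]-H_P(X_1^t)\bigr\}.\tag{2}$$

We write $R_t(\theta)$ when the table is $\theta$ and the lags are arbitrary, and $R_t(\theta,M)$ when they are at most $M$.

Two standard facts will be used. First, $R_t$ is the supremum, over priors on the class, of the mutual information between the source and $X_1^t$ [11]. Second, for distributions on $\{0,1\}^t$ at total variation distance $\|P-P'\|$, Fano's inequality applied to an optimal coupling gives

$$|H(P)-H(P')|\le t\,\|P-P'\|+1.\tag{3}$$

The Gibbs sampler [12] visits the sites of a field in turn and redraws each one given the others. On a cycle, the successive values it draws obey a rule of the form (1). What matters for us is that the local interaction determines the table, while the geometry enters only through the lags.

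*Lemma 1:* Let $S\subset\mathbb Z^d$ be finite, and let $G:\{0,1\}^S\to(0,\infty)$. There is a table, depending only on $G$, with the following property. Suppose that $g\in\mathbb Z_N^d$ and that $s\mapsto s\cdot g$ is one-to-one on $S-S$. Take as lags the representatives in $\{1,\dots,N-1\}$ of $s\cdot g$, for the nonzero $s\in S-S$. Then $X_1^N$ has the distribution

$$\nu(x)\ \propto\ \prod_{j\in\mathbb Z_N}G\bigl((x_{j+s\cdot g})_{s\in S}\bigr).\tag{4}$$

*Proof:* The factors containing $x_0$ are those with $j=-s\cdot g$, one for each $s\in S$. In such a factor $x_0$ occupies the place $s$, and a place $s'\ne s$ holds $x_{-(s-s')\cdot g}$. Let $\Pi(y)$ be the product of these factors with $x_0=y$, and put $\theta=\Pi(1)/(\Pi(0)+\Pi(1))$. As a function of the symbols at the stated lags, $\theta$ depends only on $G$. It is the conditional probability under $\nu$ that $x_0=1$, given the other symbols.

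Suppose that $X_1^N$ has the law $\nu$. Drawing $X_{N+1}$ by (1) redraws site 1 given the others, so $(X_{N+1},X_2,\dots,X_N)$ has the law $\nu$. By rotation invariance, so does $(X_2,\dots,X_{N+1})$. Thus $\nu$ is the stationary law. ∎

## III. A CODE CARRYING FIELD

Let $r$ be a large prime, $q=2^r$, $p=q-1$, and let $F$ be the field with $q$ elements. For a primitive element $\alpha$ of $F$, the *codewords* are the $q$ sequences

$$z^\beta_j=\operatorname{Tr}(\beta\alpha^j),\qquad \beta\in F.\tag{5}$$

They have period $p$, and they are the solutions of the linear recurrence given by the minimal polynomial of $\alpha$. That polynomial may have many terms. We need to describe the same sequences by a bounded number of short checks.

*Lemma 2:* There is an absolute constant $J$ such that, for every large prime $r$, some $y_1,\dots,y_J\in F\setminus\{0,1\}$ have the following property. If $(1+y_m)^e=1+y_m^e$ for all $m$, then $e$ is congruent to a power of 2 modulo $p$.

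Descriptions of this kind were obtained by Grigorescu, Kaufman, and Sudan [13] when $p$ is a Mersenne prime. We need infinitely many $r$, and we give a proof in the Appendix.

Choose integers $a_m,b_m$ with $\alpha^{a_m}=y_m$ and $\alpha^{b_m}=1+y_m$. This fixes only their residues modulo $p$. The roots of $T^p-1$ are simple and are the nonzero elements of $F$. By Lemma 2, the roots it shares with all the polynomials $1+T^{a_m}+T^{b_m}$ are exactly the conjugates of $\alpha$. The greatest common divisor of these $J+1$ polynomials is therefore the minimal polynomial of $\alpha$. Hence a binary sequence $z$ of period $p$ is a codeword if and only if

$$z_j+z_{j+a_m}+z_{j+b_m}=0\pmod 2\quad\text{for all } j,m.\tag{6}$$

It is not enough to impose (6) with a fixed penalty for each violation, since a fixed fraction of the checks would then fail. We protect each bit by spreading it over a two-dimensional layer. Stacking of this kind was used by Gács and Reif [14] for reliable computation, and by van Enter, Miękisz, and Zahradník [15] for Gibbs states.

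Put $N=pq(q+1)$, and identify $\mathbb Z_N$ with $\mathbb Z_p\times\mathbb Z_q\times\mathbb Z_{q+1}$ by taking residues. Let $u=(0,1,0)$ and $v=(0,0,1)$. A *layer* is a residue class modulo $p$. It is a $q\times(q+1)$ torus with the steps $u$ and $v$. To each site $j$ we attach the $J+2$ parity checks

$$x_j+x_{j+u}=0,\qquad x_j+x_{j+v}=0,\qquad x_j+x_{j+a_m}+x_{j+b_m}=0\quad(1\le m\le J).$$

For $0<\lambda<1$, define a distribution on $\{0,1\}^{\mathbb Z_N}$ by

$$\mu(x)\ \propto\ \lambda^{\text{number of checks violated by }x}.\tag{7}$$

We regard the codewords as strings on $\mathbb Z_N$. They are constant on layers and satisfy all the checks.

*Lemma 3:* For every $0<\kappa<1/3$ there is a $\lambda\in(0,1)$, depending only on $\kappa$, such that the following holds for all large primes $r$ and all the choices above. There is a pair of random strings $(x,z)$ such that $x$ has the law $\mu$, $z$ is a uniform codeword, and $\Pr\{x_j\ne z_j\}\le2\kappa$ for every $j$.

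## IV. A REVERSIBLE SCRAMBLER

A codeword carries only $r$ bits. We now transform it, under the control of a bounded number of offsets, so that a much longer segment has nearly full entropy when the offsets are unknown. The transformation must have a local inverse, for otherwise the result need not be of the form (4). We use the marker method of symbolic dynamics [16].

A *marker* is an occurrence of the word $10^{\ell-1}$. Two markers cannot overlap. The word between two successive markers is a *gap*, and it is *short* if its length is at most $D$. Let $\mathcal W_L$ be the set of words of length $L$ that contain no marker, arranged once and for all in a cyclic order.

Given offsets $c_1,\dots,c_k\in\mathbb Z_N$, define $\Phi(x)$ by treating all the short gaps of $x$ simultaneously as follows.

1) If the marker on the left of the gap begins at $j$, let the *key* be the number of indices $s$ for which a marker of $x$ begins at $j+c_s$.

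2) Advance the gap, as an element of $\mathcal W_L$, by that many steps.

All other symbols are unchanged. For example, with $\ell=3$, lexicographic order, and key 2, the segment $100\,01\,100$ becomes $100\,11\,100$.

No marker is destroyed. None is created either, because a new marker could not overlap an old one and so would lie within a gap. Hence $x$ and $\Phi(x)$ have the same markers and the same keys, and stepping backward inverts $\Phi$.

Put $D'=D+\ell$. The $j$th symbols of $\Phi(x)$ and of $\Phi^{-1}(x)$ are fixed functions of the $(k+1)(2D'+1)$ symbols

$$x_{j+e},\quad x_{j+e+c_s},\qquad |e|\le D',\ \ 1\le s\le k.\tag{8}$$

These functions do not depend on $N$ or on the offsets.

Given $0<\eta<1/7$, we choose the constants in the following order.

a) Take $0<\delta<1/2$ with $h(\delta)\le\eta/4$.

b) Take $\ell$ with $\ell-1\ge1/\eta$ and $\ell2^{-\ell}\le\eta\delta$.

c) Take $D$ so large that a given position in a two-sided fair coin sequence lies in a short gap with probability at least $1-2\eta$. This probability tends to $1-\ell2^{-\ell}$ as $D$ grows.

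d) Take $k$ so large that, for every $1\le w\le2^D$, a binomial variable with parameters $(k,2^{-\ell})$, reduced modulo $w$, has entropy at least $(1-\eta)\log w$. The reduced variable tends to the uniform distribution as $k$ grows.

*Lemma 4:* Let $t$ be large, and let $r$ be a prime with $\eta t/2\le r\le\eta t$. There is a primitive $\alpha$ with the following property. If $\beta$ is uniform on $F$, the residues of $c_1,\dots,c_k$ modulo $p$ are uniform, and all of these are independent, then

$$H\bigl(\Phi(z^\beta)_1^t\bigr)\ge(1-5\eta)t-2D'-2.\tag{9}$$

## V. MAIN THEOREM

*Theorem 1:* For every $0<\varepsilon<1/2$ there are an integer $n$, a table $\theta:\{0,1\}^n\to(0,1)$, and a $t_0$ with the following property. For every $t\ge t_0$ there is a finite family of sources, all with the table $\theta$ and with lags at most $2^{\varepsilon t}$, such that

$$H(X_1^t)\le\varepsilon t\quad\text{for each member,}\tag{10}$$

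$$H(X_1^t)\ge(1-\varepsilon)t\quad\text{for their uniform mixture.}\tag{11}$$

Consequently, every code has mean length at least $(1-\varepsilon)t$ on some member, and $R_t(\theta)\ge(1-2\varepsilon)t$.

The proof is in the Appendix. The theorem also gives the order of the redundancy under a bound on the lags.

*Corollary:* For this table, whenever $\min\{t,\lfloor\varepsilon^{-1}\log M\rfloor\}\ge t_0$,

$$(1-2\varepsilon)\min\{t,\lfloor\varepsilon^{-1}\log M\rfloor\}\ \le\ R_t(\theta,M)\ \le\ \min\{t,\ n\log M\}.\tag{12}$$

Indeed, $R_t$ is nondecreasing in $t$, so the lower bound follows from Theorem 1 at the length $\min\{t,\lfloor\varepsilon^{-1}\log M\rfloor\}$. For the upper bound, use either the uniform distribution or the uniform mixture over the at most $M^n$ choices of lags.

The picture is different under weak dependence. Let $\gamma_m$ be the largest change in $\theta$ caused by changing its $m$th argument alone, and put $\gamma(\theta)=\gamma_1+\dots+\gamma_n$. The inequality $\gamma(\theta)<1$ is the one-sided form of Dobrushin's condition [17], and it is also assumed in [7].

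*Theorem 2:* Fix $n$, and place no bound on the lags. As $t\to\infty$:

i) if $\gamma(\theta)<1$, then $R_t(\theta)\le n\log t+O(\log\log t)$;

ii) if $\theta$ depends on each of its $n$ arguments, then $R_t(\theta)\ge n\log t-O(1)$;

iii) for fixed $\gamma<1$, the class of all sources with $n$ lags and $\gamma(\theta)\le\gamma$ has $R_t=O(\log t)$.

The implied constants depend on $\theta$ in i) and ii), and on $n$ and $\gamma$ in iii).

## VI. DISCUSSION

Theorem 1 should be distinguished from a familiar effect of long lags. Let $X_j$ repeat $X_{j-M}$ with probability 0.99. If $M\ge t$, then $X_1^t$ is uniform. No code compresses it, but knowing $M$ would not help, and the redundancy (2) is zero. In Theorem 1 the string itself has low entropy. Someone who knows the lags can compress it to about $\varepsilon t$ bits without seeing any earlier symbol. The long lags act through the stationary distribution, where they select the regularities that the string displays. A related sensitivity of local statistics to distant geometry is the chaotic size dependence of spin glasses [18].

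Rissanen suggests trying several sorting functions and keeping the best. This does not help here. Given any $K$ codes, apply Theorem 1 to their average. We get one source on which all $K$ have mean length at least $(1-\varepsilon)t-\log K$. With its design constants fixed, the selection rule of [1] uses only the first $O(\log t)$ ranked positions, and all lags of size $t$ or more act alike. The sorting functions therefore give only $t^{O(\log t)}$ different codes. On some source satisfying (10), even the best sorting function yields mean length at least $(1-\varepsilon)t-O(\log^2t)$.

Three restrictions in Theorem 1 are necessary. The table must depend on $\varepsilon$, because a table with entries in $[a,1-a]$ gives $H(X_1^t)\ge h(a)t$. Some lags must be exponentially long, because the upper bound in (12) holds for every table. The family must change with $t$, because a fixed finite family has bounded redundancy. In particular, there is no conflict with the convergence theorem of [1].

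Our $n$ is very large, and we have not tried to reduce it. A table with one argument always has $\gamma(\theta)<1$, so one lag gives logarithmic redundancy. We do not know the least $n$ for which a fixed positive table can give linear redundancy. Even the case of two lags, as in the image example of [1], is not settled here.

## APPENDIX

*Proof of Lemma 2:* We use the following result of Gowers, Green, Manners, and Tao [19, Corollary 1.5]. There are absolute constants $c_0,C_0>0$ such that, if $f:\mathbb F_2^r\to\mathbb F_2^r$ satisfies $f(x+x')=f(x)+f(x')$ for a fraction at least $\pi$ of the pairs, then $f$ agrees with a linear map on a fraction at least $c_0\pi^{C_0}$ of the points.

The maps $\phi(x)=x^e$ are the endomorphisms of the multiplicative group $F^*$. Set $\phi(0)=0$. Say that $\phi$ *passes* $y$ if $\phi(1+y)=1+\phi(y)$, and let $\pi(\phi)$ be the fraction of $F\setminus\{0,1\}$ that it passes. Call an endomorphism *small* if its image has at most $q^{1/5}$ elements. Put $c=1/(300C_0)$.

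*Step 1.* We show that if $\pi(\phi)\ge q^{-c}$, then either $\phi$ is small, or $\phi(x)=\tau(x)\chi(x)$ with $\tau$ a field automorphism and $\chi$ small. The argument is modeled on the approximate ring method of [20].

If $x$, $x'$, and $x+x'$ are nonzero, then $\phi$ is additive on $(x,x')$ exactly when it passes $x'/x$. It is additive on all other pairs. Hence, for large $r$, it agrees with an $\mathbb F_2$-linear map $\Lambda$ on a set $A\subset F^*$ with $|A|\ge q^{0.995}$.

For $g\in F^*$, count the $x\in A$ with $gx\in A$. These counts sum to $|A|^2$, and each is at most $|A|$. So the set $B$ of those $g$ whose count is at least $|A|^2/(2q)$ has $|B|\ge|A|/2>\sqrt q$.

For $g,f\in F$, let $\rho(g,f)$ be the rank of the linear map $x\mapsto\Lambda(gx)+f\Lambda(x)$. If $g\in B$ and $f=\phi(g)$, its kernel has at least $q^{0.99}/2$ elements. Thus

$$\rho(g,\phi(g))\le\rho_0:=1+r/100\qquad(g\in B).$$

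Both $\rho(g+g',f+f')$ and $\rho(gg',ff')$ are at most $\rho(g,f)+\rho(g',f')$. For the product, this follows from

$$\Lambda(gg'x)+ff'\Lambda(x)=[\Lambda(gg'x)+f\Lambda(g'x)]+f[\Lambda(g'x)+f'\Lambda(x)].$$

For nonzero $g$ and $f$ we also have $\rho(g^{-1},f^{-1})=\rho(g,f)$ and $\rho(g,0)=\rho(0,f)=\operatorname{rank}\Lambda$.

Suppose first that $\operatorname{rank}\Lambda\le12\rho_0$. Then $\phi$ takes at most $2^{12}q^{0.12}$ values on $A$. Its fibers in $F^*$ have equal size, so its image has at most $2^{12}q^{0.125}$ elements, and $\phi$ is small.

Suppose instead that $\operatorname{rank}\Lambda>12\rho_0$, and let $g\in F$. Since $|B|^2>q$, the map $(b,b')\mapsto b+gb'$ is not one-to-one on $B^2$. Hence $g=(g_1+g_2)/(g_3+g_4)$ with all $g_i\in B$ and $g_3\ne g_4$. We have $\phi(g_3)+\phi(g_4)\ne0$, for otherwise $\operatorname{rank}\Lambda=\rho(g_3+g_4,0)\le2\rho_0$. Choosing one such representation, put

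$$\tau(g)=\frac{\phi(g_1)+\phi(g_2)}{\phi(g_3)+\phi(g_4)}.$$

Then $\rho(g,\tau(g))\le4\rho_0$. If $\rho(g,f)\le8\rho_0$, then $\rho(0,f+\tau(g))\le12\rho_0$, which forces $f=\tau(g)$. This uniqueness shows that $\tau$ preserves sums and products, that $\tau(1)=1$, and that $\tau=\phi$ on $B$. So $\tau$ is a field automorphism. The endomorphism $\chi=\phi/\tau$ is trivial on $B$ and is therefore small.

*Step 2.* We choose $y_1$ to exclude every $\phi=\tau\chi$ with $\chi$ small and nontrivial. Let $W$ be the set of elements of $F^*$ of order at most $q^{1/5}$, so that $|W|\le q^{2/5}$. The set

$$W'=\{(1+w)/(w+w'):\ w,w'\in W,\ w\ne w'\}$$

has at most $q^{4/5}$ elements and is invariant under field automorphisms. Since $p$ has at most $r$ prime factors, there are at least $p/(r+1)$ primitive elements. Choose a primitive $y_1\notin W'$.

Suppose that $\phi$ passes $y_1$. Put $w=\chi(1+y_1)$ and $w'=\chi(y_1)$. Both lie in $W$, and $w'\ne1$ because $y_1$ is primitive. Passing means that $\tau(y_1)(w+w')=1+w$. If $w=w'$, this gives $w'=1$. If not, it gives $y_1\in W'$. Both are impossible.

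*Step 3.* Let $\phi$ be small, with an image of size $d$. If $d=1$, it passes no element of $F\setminus\{0,1\}$. Otherwise $d>r$, because $d$ divides $2^r-1$, and 2 has order $r$ modulo each prime divisor of that number.

Each fiber of $\phi$ has $p/d$ elements. By the Gauss sum bound, a nontrivial additive character sums over a fiber to at most $\sqrt q$ in modulus. Fourier inversion and Parseval's identity then bound the number of solutions of $x+x'+x''=0$ in three given fibers by $(p/d)^3/q+\sqrt q\,p/d$. At most $d^2$ triples of fibers have $\phi$-values summing to zero. Consequently, for large $r$,

$$\pi(\phi)\le\frac{p^2}{dq(q-2)}+\frac{d\sqrt q}{q-2}\le\frac2d.$$

There are at most $d$ endomorphisms with an image of size $d$.

Finally, fix $J$ with $J-1>\max\{2,1/c\}$, and choose $y_2,\dots,y_J$ independently and uniformly. Among the $\phi$ that are small or have $\pi(\phi)<q^{-c}$, the expected number passing all of them is at most

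$$q^{1-c(J-1)}+\sum_{d>r}d\,(2/d)^{J-1}.$$

This is less than 1 for large $r$. For some choice, therefore, only the field automorphisms pass all of $y_1,\dots,y_J$. ∎

*Proof of Lemma 3:* Choose $\lambda$ with $(2(J+2)\lambda)^\kappa\le1/32$. We use the coupling of Edwards and Sokal [21]. Draw $x$ from $\mu$, and declare each satisfied check *open* independently with probability $1-\lambda$. All other checks are closed. The set $\omega$ of open checks has probability proportional to

$$(1-\lambda)^{|\omega|}\,\lambda^{N(J+2)-|\omega|}\cdot\#\{x: x\text{ satisfies }\omega\}.$$

Adding a homogeneous parity check leaves at least half of the solutions. So, given the states of all other checks, a check is open with probability at least $(1-\lambda)/(1+\lambda)\ge1-2\lambda$. Revealing the checks one at a time, we may therefore construct a subset $\omega'\subset\omega$ that contains each check independently with probability $1-2\lambda$.

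Call a site *good* if all its $J+2$ checks are in $\omega'$, and *bad* otherwise. Sites are bad independently, with probability at most $2(J+2)\lambda$.

Cut each layer open into a rectangle with $q$ rows and $q+1$ columns. A $*$-path is a self-avoiding path in which diagonal steps are also allowed. The probability that some layer has a $*$-path with at least $q$ sites, more than a fraction $\kappa$ of them bad, is at most

$$N\sum_{s\ge q}8^s\,2^s\,32^{-s}=2N2^{-q}.$$

Since $N<q^3$, this is at most $\kappa$ for large $r$. Suppose that there is no such path.

We use the planar fact that a set of sites meeting every left-to-right path contains a top-to-bottom $*$-path [22]. Apply it to the bad sites together with any set of good sites that meets all good left-to-right paths. It shows that such a set of good sites has at least $(1-\kappa)q$ members. By Menger's theorem, there are at least $(1-\kappa)q$ disjoint good left-to-right paths, each with at least $q+1$ sites. The same planar fact, with the directions exchanged, gives a good top-to-bottom path, and it meets them all.

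Thus every layer contains a connected set of good sites of density at least $1-\kappa$, which we call its *core*. The string $x$ is constant on each core. Let $z$ take that value on the whole layer.

Fix a layer and an index $m$. Since $3\kappa<1$, some site $j$ in the layer has $j$, $j+a_m$, and $j+b_m$ all in cores. Its $m$th three-term check is open and hence satisfied. So $z$ obeys (6) and is a codeword. It differs from $x$ in at most $\kappa N$ places.

On the exceptional event put $z=0$. The expected distance between $x$ and $z$ is then at most $2\kappa N$. Finally, add one independent uniform codeword to both strings, and apply one independent uniform rotation to both. These operations preserve $\mu$, make $z$ uniform, and make the probability of disagreement the same at every site. ∎

*Proof of Lemma 4:* There are at most $2^{th(\delta)}\le\sqrt q$ nonzero binary polynomials of degree less than $t$ with at most $\delta t$ terms. Together they have at most $t\sqrt q$ roots. For large $t$ this is less than $p/(r+1)$, so some primitive $\alpha$ is a root of none of them. This is the Gilbert–Varshamov argument. Any set of at most $\delta t$ of the elements $\alpha,\dots,\alpha^t$ is then linearly independent over $\mathbb F_2$. For uniform $\beta$ we conclude that

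$$\text{any set of at most }\delta t\text{ of the bits } z_1^\beta,\dots,z_t^\beta\text{ are independent and fair.}\tag{A1}$$

Put $\beta_s=\beta\alpha^{c_s}$, so that $z^\beta_{j+c_s}=z_j^{\beta_s}$. The string $Y=\Phi(z^\beta)_1^t$ is obtained from $z^\beta$ by using, as the key at $j$, the number of $s$ for which a marker of $z^{\beta_s}$ begins at $j$. This defines $Y$ for every $(\beta,\beta_1,\dots,\beta_k)\in F^{k+1}$.

Given $\beta\ne0$, the $\beta_s$ are independent and uniform on $F^*$. The law of the tuple is therefore within $(k+1)/q$ of the uniform law on $F^{k+1}$. By (3), replacing it by the uniform law changes $H(Y)$ by at most 2 for large $t$. We make this replacement.

Let $\mathcal G$ be the set of short gaps of $z^\beta$ that lie in $[1,t]$ together with both their markers. Let $L(g)$ be the length of the gap $g$. Whether $j$ lies in a short gap is decided by the symbols within distance $D'$ of it. So (A1) and the choice c) give, for large $t$,

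$$E\sum_{g\in\mathcal G}L(g)\ge(1-2\eta)(t-2D').$$

Also $E[\ell|\mathcal G|]\le\ell2^{-\ell}t\le\eta\delta t$. Hence $\ell|\mathcal G|\le\delta t$ with probability at least $1-\eta$.

Fix a $\beta$ for which this last inequality holds. The left markers of the gaps in $\mathcal G$ occupy disjoint intervals of total length at most $\delta t$. By (A1), each $z^{\beta_s}$ consists of independent fair bits on these intervals, and different $s$ give independent sequences. The keys of the gaps in $\mathcal G$ are therefore independent binomial variables with parameters $(k,2^{-\ell})$.

A word with a 1 in every position divisible by $\ell-1$ contains no marker, so $\log|\mathcal W_L|\ge(1-\eta)L$. By the choice d), the entropy of $Y$ for this $\beta$ is at least $(1-\eta)^2\sum_{g\in\mathcal G}L(g)$. Averaging over $\beta$,

$$H(Y)\ge(1-\eta)^2\bigl[(1-2\eta)(t-2D')-\eta t\bigr]\ge(1-5\eta)t-2D'.$$

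Subtracting 2 for the replacement gives (9). ∎

*Proof of Theorem 1:* Put $\eta=\varepsilon/7$, and choose $\delta,\ell,D,k$ as in Section IV. Put

$$\kappa=\frac{\delta}{2(k+1)(2D'+1)},$$

and take $\lambda$ from Lemma 3. All these constants depend only on $\varepsilon$. For large $t$, choose a prime $r$ between $\eta t/2$ and $\eta t$ by Bertrand's postulate, and take $\alpha$ from Lemma 4. Then $t\le N<2^{\varepsilon t}$.

The family is indexed by the residues of $c_1,\dots,c_k$ modulo $p$. The other coordinates of the $a_m$, $b_m$, and $c_s$ are still free, and we use them to avoid coincidences among the lags. List these elements as $g_1,\dots,g_{2J+k}$. Give $g_i$ the second coordinate $(9D')^i$ and the third coordinate 0.

Suppose that $e\cdot1+e'u+e''v+\sum_ie_ig_i=0$ in $\mathbb Z_N$, with integer coefficients of modulus at most $4D'$. For large $t$, the second coordinate gives the integer equation

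$$e+e'+\sum_ie_i(9D')^i=0.$$

Reducing successively modulo the powers of $9D'$ shows that $e+e'=0$ and that every $e_i=0$. The first coordinate now gives $e=0$, and then $e'=e''=0$. So there is no nontrivial relation of this size.

If $x$ has the law $\mu$, then $\Phi(x)$ has the law $y\mapsto\mu(\Phi^{-1}(y))$. By (7) and (8), this law is of the form (4) with $g=(1,u,v,g_1,\dots,g_{2J+k})$. Its factor at $j$ is $\lambda$ raised to the number of checks of site $j$ violated by $\Phi^{-1}(y)$. The set $S$ and the function $G$ depend only on $\varepsilon$. The elements of $S$ have coordinates of modulus at most $D'$, so the preceding paragraph shows that $s\mapsto s\cdot g$ is one-to-one on $S-S$.

Lemma 1 now gives one table $\theta$, independent of $t$ and of the offsets. For each member of the family it gives lags less than $N$ for which $X_1^t$ is distributed as $\Phi(x)_1^t$.

Take the pair $(x,z)$ of Lemma 3, independent of the offsets. Put $X=\Phi(x)_1^t$, $Y=\Phi(z)_1^t$, and $V=X+Y$ modulo 2. By (8),

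$$\Pr\{V_j=1\}\le2\kappa(k+1)(2D'+1)=\delta.$$

Thus $H(V)\le th(\delta)\le\eta t/4$, whether the offsets are fixed or random. For fixed offsets $Y$ takes at most $2^r$ values, so

$$H(X)\le H(Y)+H(V)\le r+\eta t/4\le\varepsilon t.$$

For uniform offsets and large $t$, Lemma 4 gives

$$H(X)\ge H(Y)-H(V)\ge(1-5\eta)t-2D'-2-\eta t/4\ge(1-\varepsilon)t.$$

This proves (10) and (11). The mean length of any code, averaged over the family, is at least the entropy of the mixture, which proves the last assertion. ∎

*Proof of Theorem 2:* Realize the source with independent uniform variables $U_j$ on $[0,1]$, each independent of the past, so that $X_j=1$ exactly when $U_j\le\theta(X_{j-i_1},\dots,X_{j-i_n})$.

We prove i) and iii) together. Let $\gamma(\theta)\le\gamma$ with $0<\gamma<1$, and take an integer $d=O(\log t)$ with $\gamma^d\le1/(2t^2)$. Consider the equations $a\cdot i=b$ with integer $a\in[-d,d]^n$ and integer $|b|<t$. Call two lag vectors *equivalent* if they satisfy the same ones.

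The equations satisfied by a vector are the linear consequences, within this list, of at most $n$ of them. So the number of equivalence classes is at most

$$\bigl(1+2t(2d+1)^n\bigr)^n.\tag{A2}$$

The *depth* of a position is the least value of $a_1+\dots+a_n$ over its representations as $j-a\cdot i$, with $1\le j\le t$ and nonnegative integers $a_m$. It is infinite if there is no such representation.

Let $\theta'$ be a table within $\zeta=(1-\gamma)/(2t^2)$ of $\theta$ in every entry. Define $X'_s$ to be 0 at the positions of depth at least $d$. At the finitely many other positions, generate it from the same $U_s$ with the table $\theta'$. The equivalence class decides all coincidences among the positions $j-a\cdot i$ with $a_1+\dots+a_n\le d$. Hence the law of $(X'_1,\dots,X'_t)$ depends only on that class and on $\theta'$.

Put $e_s=\Pr\{X_s\ne X'_s\}$. At a position of depth less than $d$,

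$$e_s\le\zeta+\sum_m\gamma_m\,e_{s-i_m}.$$

Iterating $d$ times gives $e_j\le\zeta/(1-\gamma)+\gamma^d\le t^{-2}$ for $1\le j\le t$.

Group into one cell the sources that share an equivalence class and an approximating table $\theta'$. The laws of $X_1^t$ in a cell are within $2/t$ of one another, and hence of any mixture of them. By (3), the mutual information between the source and $X_1^t$, given the cell, is at most 3. With $K$ cells we get $R_t\le\log K+3$.

For i), take $\theta'=\theta$ and use (A2). For iii), take $\theta'$ from a grid of spacing at most $\zeta$, which multiplies (A2) by a polynomial in $t$.

For ii), put the uniform prior on the increasing lag vectors with entries at most $t/2$. Consider two of them, $i\ne i'$, and let $I$ be the set of lags occurring in either. Since every argument of $\theta$ matters, some assignment $w$ of symbols to $I$ gives different table values $f$ under $i$ and $f'$ under $i'$. The difference is bounded below by a positive constant depending only on $\theta$.

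For $t/2<j\le t$, let $Z_j$ indicate that the symbols at the positions $j-I$ equal $w$. Put

$$T=\sum_jZ_j,\qquad \Sigma=\sum_jZ_j(X_j-f),\qquad \Sigma'=\sum_jZ_j(X_j-f')=\Sigma+(f-f')T.$$

We can greedily choose at least $t/(8n^2)$ values of $j$ whose sets $j-I$ are disjoint. Let the entries of $\theta$ lie in $[\sigma,1-\sigma]$, with $\sigma>0$. The event $U_s\le\sigma$ forces $X_s=1$, and $U_s>1-\sigma$ forces $X_s=0$. So the chosen $Z_j$ are forced to equal 1 by independent events, each of probability at least $\sigma^{2n}$. It follows that $T\ge c't$ for a constant $c'>0$, except with exponentially small probability.

Under $i$, the sum $\Sigma$ is a martingale with bounded increments. By Azuma's inequality, $|\Sigma|<|f-f'|c't/2$, again except with exponentially small probability. On these two events $|\Sigma|<|\Sigma'|$. By symmetry, comparing $|\Sigma|$ with $|\Sigma'|$ decides between $i$ and $i'$ with exponentially small error.

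There are at most $t^n$ candidates, so the true one wins all its comparisons with probability $1-e^{-\Omega(t)}$. Fano's inequality now gives

$$R_t(\theta)\ge\log\binom{\lfloor t/2\rfloor}{n}-O(1)=n\log t-O(1).\qquad∎$$
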